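# A Short Proof that Exact LTI Koopman Representations with Coordinate Maps Force Directionally Excitable Systems to Be Affine

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear time-invariant (LTI) Koopman models make linear controller design available for nonlinear systems, but requiring such a model to be exact is very restrictive. Heeg and Worthmann considered directionally excitable systems $\dot x=f(x)+Gu$ on $\mathbb R^n$ with $\mathcal C^1$ drift. They proved that an exact LTI Koopman representation on a space of $\mathcal C^1$ observables containing the coordinate maps exists precisely when $f$ is affine, and that every observable is then affine. We give a simpler proof of this theorem under the same hypotheses. It rests on one finite-difference identity, obtained from the mean value theorem. It needs no change of coordinates, normal form, or second derivative.

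## I. Introduction

The Koopman operator describes a nonlinear dynamical system through its linear action on functions of the state, called observables [1]. This viewpoint underlies many methods for data-driven modeling and control; see the overview [2].

For systems with inputs, a common aim is to find observables that obey a linear time-invariant (LTI) equation, since this permits, e.g., convex model predictive control [3]. Some nonlinear systems have an exact model of this kind [4], but in general the lifted input matrix depends on the state [5]. Heeg and Worthmann [6] determined when exactness is possible in continuous time, provided that the observables include the coordinate maps and that a controllability condition called *directional excitability* holds: the system must already be affine. Their proof passes to adapted coordinates and establishes a normal form for the observables, one coordinate at a time.

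In this paper, we prove their theorem by a shorter argument. Suppose that every observable has a constant derivative along a vector $v$. Shifting the state by $v$ then leaves the gradients of the observables unchanged and adds a constant vector $w$ to the drift. Comparing the Koopman generator at $x$ and at $x+v$ shows that every observable also has a constant derivative along $w$. Directional excitability says that repeating this step, starting from the input directions, produces a basis. As in [6], the drift and the observables are only assumed to be $\mathcal C^1$, and the function space is not assumed to be finite dimensional.

The plan of propagating constant directional derivatives is due to [6]. Our contribution is the shift argument that carries it out. That argument is a finite-difference form of the Lie-bracket calculus used in linearization theory since Krener [7]. Deka [8] recently applied this calculus to finite-dimensional $\mathcal C^2$ Koopman embeddings of smooth systems. Shang, Haseli, Cortés, and Zheng [9] treated the discrete-time problem using multi-step predictors and successive coordinate transformations. To our knowledge, [6] contains the only earlier proof of the theorem in its full generality.

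Section II fixes the setting, and Section III states the theorem together with a by-product of its proof. Section IV compares the argument with earlier ones, and Section V concludes. The appendix contains the complete proof and can be read directly after Theorem 1.

**Notation**: We write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product, $e^k$ for the $k$-th unit vector, and $\pi_k(x):=x_k$ for the $k$-th coordinate map. The range of a matrix $G$ is $\operatorname{ran}G$, and the Jacobian of $f$ at $\xi$ is $Df(\xi)$. The symbol $\mathcal C^k(\mathbb R^n)$ stands for the real-valued functions with continuous derivatives up to order $k$.

## II. Problem Setting

This section recalls the framework of [6]. We consider the control system

$$\dot x(t)=f(x(t))+Gu(t),\tag{1}$$

where $f\in\mathcal C^1(\mathbb R^n,\mathbb R^n)$ and $G=[g^1\ \dots\ g^m]\in\mathbb R^{n\times m}$ has linearly independent columns. For a constant input $u\in\mathbb R^m$, the Koopman generator acts on $\psi\in\mathcal C^1(\mathbb R^n)$ by

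$$(\mathcal L_u\psi)(x)=\langle\nabla\psi(x),f(x)+Gu\rangle.\tag{2}$$

**Definition 1** (LTI Koopman representation [6]). Let $\mathbb V\subset\mathcal C^1(\mathbb R^n)$ be a function space. System (1) *admits an LTI Koopman representation* w.r.t. $\mathbb V$ if every $\mathcal L_u$ maps $\mathbb V$ into itself and there is a linear operator $\mathcal B:\mathbb V\to\mathbb R^m$ such that

$$(\mathcal L_u\psi)(x)=(\mathcal L_0\psi)(x)+\langle\mathcal B\psi,u\rangle\tag{3}$$

for all $\psi\in\mathbb V$, $x\in\mathbb R^n$, and $u\in\mathbb R^m$.

The state itself is required to be among the observables.

**Assumption 1** (Coordinate maps). The functions $\pi_1,\dots,\pi_n$ belong to $\mathbb V$.

As noted in [6, Proposition 1], a constant input matrix is no restriction under this assumption. For general dynamics $\dot x=\tilde f(x,u)$, equation (3) with $\psi=\pi_k$ reads $\tilde f_k(x,u)=\tilde f_k(x,0)+\langle\mathcal B\pi_k,u\rangle$.

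## III. On LTI Koopman Representations

In this section, we state the theorem and outline its proof. We then record what the same argument gives when the following condition from [6] is dropped.

**Assumption 2** (Directional excitability). There is a basis $v^1,\dots,v^n$ of $\mathbb R^n$ such that $v^i=g^i$ for $i\le m$, while each $v^i$ with $i>m$ equals $Df(x^i)v^j$ for some point $x^i\in\mathbb R^n$ and some index $j<i$.

The proof works with the subspace

$$W:=\{v\in\mathbb R^n\mid \langle\nabla\psi,v\rangle\text{ is constant for every }\psi\in\mathbb V\}.\tag{4}$$

First, a shift of the state shows that every LTI Koopman representation satisfying Assumption 1 obeys

$$\operatorname{ran}G\subset W\qquad\text{and}\qquad Df(\xi)W\subset W\quad\text{for all }\xi\in\mathbb R^n.\tag{5}$$

Second, Assumption 2 turns (5) into $W=\mathbb R^n$, so that every observable has a constant gradient. Both steps are carried out in the appendix.

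**Theorem 1** (Heeg and Worthmann [6, Theorem 1]). *Suppose that System (1) satisfies Assumption 2. It admits an LTI Koopman representation w.r.t. some function space $\mathbb V$ satisfying Assumption 1 if and only if*

$$f(x)=Fx+d$$

*for some $F\in\mathbb R^{n\times n}$ and $d\in\mathbb R^n$. Moreover, every element of any such space $\mathbb V$ has the form $\psi(x)=\alpha_0+\sum_{i=1}^n\alpha_ix_i$ with $\alpha_0,\dots,\alpha_n\in\mathbb R$.*

**Remark 1.** The proof of necessity uses neither the linear structure of $\mathbb V$ nor the continuity of derivatives. It applies to any *set* of differentiable functions that contains the coordinate maps, is mapped into itself by $\mathcal L_0$, and has $G^\top\nabla\psi$ constant for each of its elements $\psi$.

Since (5) does not rely on Assumption 2, it also constrains systems that are not directionally excitable. The necessary condition below is essentially [6, Remark 2], and a discrete-time counterpart of the equivalence is given in [9, Theorem 2]. The proposition is not used in the proof of Theorem 1.

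**Proposition 1.** *Let $R$ be the smallest subspace of $\mathbb R^n$ that contains $\operatorname{ran}G$ and is invariant under $Df(\xi)$ for all $\xi\in\mathbb R^n$. If System (1) admits an LTI Koopman representation w.r.t. a space satisfying Assumption 1, then $x\mapsto Df(x)v$ is constant for every $v\in R$. If $f$ is of class $\mathcal C^\infty$, the converse holds as well.*

*Proof.* Given a representation, (5) yields $R\subset W$. The first claim follows because $f_k=\mathcal L_0\pi_k\in\mathbb V$ for all $k$.

For the converse, let $\mathbb V$ consist of all $\psi\in\mathcal C^\infty(\mathbb R^n)$ such that $\langle\nabla\psi,v\rangle$ is constant for every $v\in R$. This space contains the coordinate maps, and (3) holds with the constant vector $\mathcal B\psi:=G^\top\nabla\psi$. For $\psi\in\mathbb V$ and $v\in R$, the Hessian of $\psi$ annihilates $v$. Hence

$$\langle\nabla(\mathcal L_u\psi)(x),v\rangle=\langle\nabla\psi(x),Df(x)v\rangle .$$

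The right-hand side is constant, since $Df(x)v$ is a fixed vector in $R$. Thus the smooth function $\mathcal L_u\psi$ lies in $\mathbb V$. ∎

## IV. Comparison with Earlier Proofs

This section identifies which parts of the earlier arguments are retained and which are removed.

From [6], we retain the observation that the components of $f$ are observables, the order in which the directions $v^1,\dots,v^n$ are treated, and the choice of $\mathbb V$ for the converse. The main work in [6] lies in its five-part Lemma 2, which involves the following steps.

1. The drift and the function space are transformed to the basis $v^1,\dots,v^n$, and the hypotheses are transferred to the new objects.
2. A normal form for all observables in the first $k$ coordinates is taken as the induction hypothesis.
3. The generator is split into two sums, and the second sum is shown to be an observable.
4. This auxiliary observable is differentiated, and the normal form is used to eliminate the mixed second derivatives.
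5. The sums are recombined, and the resulting coefficient vector is identified with $e^{k+1}$.

The conclusion is then transformed back to the original coordinates.

In the appendix, the increment formula (6) and its consequence (7) replace all of these steps. The saving is possible because constancy of the derivatives along $Df(\xi)v$ follows from constancy along the single vector $v$. There is no need to keep track of the other directions already treated.

The link to Lie brackets is as follows. For a constant vector field $v$ and $\psi\in\mathcal C^2(\mathbb R^n)$, the classical commutator formula reads

$$\langle\nabla\psi,Df\,v\rangle=\langle\nabla(\mathcal L_0\psi),v\rangle-\mathcal L_0\langle\nabla\psi,v\rangle ,$$

and the last term vanishes if $\langle\nabla\psi,v\rangle$ is constant. In the same spirit, the proof of [8, Theorem 1] shows that a finite-dimensional $\mathcal C^2$ Koopman embedding maps the repeated brackets of the drift with the input fields to constant vectors. That result does not cover Theorem 1, which assumes neither finite dimension nor second derivatives. With a finite shift, there is no interchange of derivatives to justify.

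The shift also gives a quick test in concrete cases.

**Example 1.** Consider $f(x)=[x_2^2,\ x_3,\ 0]^\top$ and $G=e^3$ from [6, Example 4]. Suppose that an LTI Koopman representation satisfying Assumption 1 exists. By (5), both $e^3$ and $Df(0)e^3=e^2$ lie in $W$. A shift by $e^2$ must therefore change the observable $f_1$ by a constant. However, $f_1(x+e^2)-f_1(x)=2x_2+1$, so no such representation exists.

## V. Conclusion

We have given a short proof of the theorem of Heeg and Worthmann that, among directionally excitable systems, only the affine ones admit an exact LTI Koopman representation containing the coordinate maps. The proof keeps the original hypotheses and conclusions. Its one substantial step is that the directions along which all observables have constant derivatives are preserved by the Jacobians of the drift.

## Appendix

**Proof of Theorem 1.** ($\Rightarrow$) Let System (1) admit an LTI Koopman representation w.r.t. a space $\mathbb V$ satisfying Assumption 1. Then $f_k=\mathcal L_0\pi_k\in\mathbb V$ for all $k$. As in (4), let $W$ be the set of vectors $v$ such that $\langle\nabla\psi,v\rangle$ is constant for every $\psi\in\mathbb V$. Equations (2) and (3) give $\langle\nabla\psi(x),Gu\rangle=\langle\mathcal B\psi,u\rangle$, so $\operatorname{ran}G\subset W$.

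Fix $v\in W$ and $\xi\in\mathbb R^n$. By the mean value theorem and the definition of $W$,

$$\psi(x+v)-\psi(x)=\langle\nabla\psi(\xi),v\rangle\qquad\text{for all }\psi\in\mathbb V,\ x\in\mathbb R^n.\tag{6}$$

Differentiating (6) in $x$ gives $\nabla\psi(x+v)=\nabla\psi(x)$. Applying (6) to $f_1,\dots,f_n$ gives $f(x+v)-f(x)=Df(\xi)v$. Therefore, for every $\psi\in\mathbb V$,

$$\begin{aligned}\langle\nabla\psi(x),Df(\xi)v\rangle&=\langle\nabla\psi(x+v),f(x+v)\rangle-\langle\nabla\psi(x),f(x)\rangle\\&=(\mathcal L_0\psi)(x+v)-(\mathcal L_0\psi)(x).\end{aligned}\tag{7}$$

The last expression is independent of $x$, by (6) applied to $\mathcal L_0\psi\in\mathbb V$. Hence $Df(\xi)v\in W$, which proves (5).

By induction on $i$, each basis vector $v^i$ of Assumption 2 now lies in $W$. Thus every $\psi\in\mathbb V$ has a constant gradient and is affine. In particular, $f_1,\dots,f_n$ are affine.

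($\Leftarrow$) Let $f(x)=Fx+d$, and let $\mathbb V$ be the space of affine functions, which satisfies Assumption 1. For $\psi(x)=\alpha_0+\langle a,x\rangle$, the function

$$(\mathcal L_u\psi)(x)=\langle a,Fx+d\rangle+\langle G^\top a,u\rangle$$

is affine in $x$, and (3) holds with $\mathcal B\psi:=G^\top a$. ∎

## References

[1] I. Mezić, "Spectral properties of dynamical systems, model reduction and decompositions," *Nonlinear Dynamics*, vol. 41, pp. 309–325, 2005.

[2] I. Mezić, J. Cortés, K. Worthmann, M. Lazar, and A. Lederer, "Koopman operator theory: fundamentals, control, and applications," arXiv:2607.01819, 2026.

[3] M. Korda and I. Mezić, "Linear predictors for nonlinear dynamical systems: Koopman operator meets model predictive control," *Automatica*, vol. 93, pp. 149–160, 2018.

[4] J. L. Proctor, S. L. Brunton, and J. N. Kutz, "Generalizing Koopman theory to allow for inputs and control," *SIAM Journal on Applied Dynamical Systems*, vol. 17, no. 1, pp. 909–930, 2018.

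[5] L. C. Iacob, R. Tóth, and M. Schoukens, "Koopman form of nonlinear systems with inputs," *Automatica*, vol. 162, art. 111525, 2024.

[6] J. Heeg and K. Worthmann, "Limitations of LTI Koopman modeling for nonlinear control systems," arXiv:2604.25290, 2026.

[7] A. J. Krener, "On the equivalence of control systems and the linearization of nonlinear systems," *SIAM Journal on Control*, vol. 11, no. 4, pp. 670–676, 1973.

[8] S. A. Deka, "Differential geometric conditions for Koopman linearizability of control-affine systems," arXiv:2606.13577, 2026.

[9] X. Shang, M. Haseli, J. Cortés, and Y. Zheng, "On the existence of Koopman linear embeddings for controlled nonlinear systems," arXiv:2602.14537, 2026.
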